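\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ent}{\mathsf{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{How far the Gibbs-Bogoliubov inequality on the Nishimori line can be improved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the Nishimori line, the pressure of a Gaussian Ising spin glass obeys two Griffiths inequalities and a Gibbs-Bogoliubov inequality.
We ask whether it obeys anything else.
We allow interactions of arbitrary order, let their strengths depend linearly on $k$ nonnegative parameters, and study which functions occur as limits of the entropy per spin.
For $k\le2$, which covers a system together with one trial system, the known inequalities are complete: every continuous function that satisfies them and the trivial normalizations occurs.
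For $k\ge3$ they are incomplete, as shown by an explicit additional inequality.
For $k\ge4$, no algorithm can decide whether a given rational piecewise affine function occurs.
The last result rests on a converse of the Gibbs-Bogoliubov inequality: wherever the limiting entropy is locally affine, a trial system that freezes a subgroup of spin products is asymptotically exact.
\end{abstract}
\maketitle

\section{Introduction}
Inequalities that hold on every lattice are among the few general tools for spin glasses.
On the Nishimori line~\cite{Nishimori}, Morita, Nishimori, and Contucci~\cite{MNC} proved counterparts of both Griffiths inequalities for Gaussian randomness.
Okuyama and Ohzeki~\cite{OO} showed that the pressure is also jointly convex in the coupling parameters, for interactions of any order.
The tangent-plane form of this convexity is their Gibbs-Bogoliubov (GB) inequality on the Nishimori line.
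The corresponding concavity of mutual information holds for general Gaussian channels~\cite{PP} and can fail for non-Gaussian ones~\cite{KM}.

Can these results be strengthened without restricting the model?
To answer this, one has to know which functions are pressures.
We show that the answer depends on the number of parameters that are varied.
With two parameters, which is the setting of the GB inequality, every function allowed by the known inequalities is attained in the thermodynamic limit.
With three, there is an additional inequality.
With four, attainability is undecidable, so no finite list of polynomial inequalities with rational coefficients describes it.
Our constructions use interactions of unbounded order, as the setting of Ref.~\cite{OO} permits.

Several ingredients come from earlier work.
Our models are superpositions of generalized random energy models~\cite{Derrida,BK}, read as error-correcting codes~\cite{Sourlas}.
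For one parameter, layered codes are known to give staircase-like error curves~\cite{MGS,BS}.
The three-parameter inequality is deduced from the information inequality of Zhang and Yeung~\cite{ZY}.
Undecidability is known for approximate subspace arrangements~\cite{KY}, for limits of joint entropies~\cite{Yashfe}, and recently for linear information and rank inequalities in a large number of variables~\cite{Bag}.
Billey and Vakil~\cite{BV} showed that four flags already have nontrivial realizability constraints.
None of these undecidability and realizability results concerns Gaussian spin glasses, whose Gibbs measures are not exactly linear objects.
To our knowledge, the two-parameter characterization, the converse of the GB inequality that recovers subspaces from the pressure, and undecidability with only four parameters are new.

Section II states the main theorem and proves three general results.
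Section III uses them to construct the examples that establish the main theorem.
Section IV discusses what remains open.

\section{Definitions and results}
Take $N$ Ising spins and identify subsets $A$ of the sites with vectors in $\F^N$.
The products $S_A=\prod_{i\in A}S_i$ satisfy $S_AS_B=S_{A+B}$.
For $x=(x_A)$ with $x_A\ge0$ and independent standard Gaussian variables $J_A$, the pressure and the quenched entropy on the Nishimori line are
\begin{equation}
P(x)=\E\Big[\log\Tr e^{\sum_A(\sqrt{x_A}J_A+x_A)S_A}\Big],\qquad H(x)=P(x)-\sum_Ax_A .
\end{equation}
They differ by a linear function, and we work with $H$.
Put $q_A=\E[\langle S_A\rangle]=\E[\langle S_A\rangle^2]$, where $\langle\cdot\rangle$ is the thermal average.
It is known~\cite{MNC,OO} that $H$ is convex and that
\begin{equation}
\frac{\partial H}{\partial x_A}=-\frac{1-q_A}{2},\qquad
\frac{\partial q_A}{\partial x_B}=\E\big[(\langle S_AS_B\rangle-\langle S_A\rangle\langle S_B\rangle)^2\big].
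\label{deriv}
\end{equation}

We also use the standard Bayesian interpretation.
Let $S$ be uniform, and let $Y_x$ consist of the observations $Y_A=\sqrt{x_A}S_A+J_A$.
After a gauge transformation, the posterior law of $S$ is the Gibbs measure, so $H(x)$ equals the conditional Shannon entropy $\Ent(S|Y_x)$.
Observing $Y_x$ and $Y_{x'}$ with independent noises is equivalent to observing $Y_{x+x'}$.

A \emph{$k$-parameter family} is given by $x(t)=\sum_{i=1}^kt_iw^i$, where $w^i_A\ge0$ and $t\in[0,\infty)^k$.
We call a continuous function $s$ on $[0,\infty)^k$ \emph{attainable} if, along some sequence of families with $N\to\infty$,
\begin{equation}
\frac{H(x(t))}{N\log2}\longrightarrow s(t)\quad\text{for every }t .
\end{equation}
A continuous pointwise limit of attainable functions is attainable.
Indeed, a diagonal sequence converges at all rational points, and monotonicity extends the convergence to all points.

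We call a continuous function $s$ \emph{admissible} if $s(0)=1$ and $s$ is nonnegative, nonincreasing, convex, and supermodular.
The last condition means $s(t\vee t')+s(t\wedge t')\ge s(t)+s(t')$, with coordinatewise maximum and minimum.
It expresses the second Griffiths inequality, while convexity expresses the GB inequality.
Every attainable function is therefore admissible.
The first Griffiths inequality only compares the slopes of $H$ with $\sum_Aw^i_A$, which we leave unrestricted, and so it adds no condition on $s$.

\begin{theorem}[two, three, and four parameters]\label{main}
For Gaussian Ising models on the Nishimori line with interactions of arbitrary order, the following hold.

(a) If $k\le2$, a function is attainable if and only if it is admissible.

(b) If $k\ge3$, the function
\begin{equation}
s^*(t)=\tfrac14\max\big\{(2-t_1-2t_2)_++(2-t_1-2t_3)_+,\ 1-t_1\big\}
\end{equation}
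is admissible, but its uniform distance from every attainable function is at least $1/88$.

(c) For each fixed $k\ge4$, no algorithm decides whether the maximum of a given finite set of affine functions with rational coefficients is attainable.
\end{theorem}

The proof is completed in Sec.~III.
It is organized around one case of the GB inequality.
For a subspace $D\subset\F^N$, write $S_D=(S_A)_{A\in D}$.
The trial system with infinitely strong couplings on $D$ and no others gives the \emph{frozen bound}
\begin{equation}
H(x)\ge(\codim D)\log2-\frac12\sum_{A\notin D}x_A .
\label{frozen}
\end{equation}
To check this directly, switch off the couplings outside $D$.
By Eq.~(\ref{deriv}), this raises $H$ by at most $\frac12\sum_{A\notin D}x_A$.
The resulting entropy is at least $\Ent(S|S_D)=(\codim D)\log2$.

We first construct models for which the frozen bound is exact.
All vector spaces are finite dimensional over $\F$.
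A \emph{flag} is a chain of subspaces $0=F_0\subset F_1\subset\cdots\subset F_m$, with equalities allowed.
For flags $F^1,\dots,F^k$ and $\alpha\in\{0,\dots,m\}^k$, write $F_\alpha=\sum_iF^i_{\alpha_i}$.

\begin{theorem}[models from flags]\label{construct}
Take $k$ flags in a space $E$ of dimension $n\ge1$, and numbers $u_0\ge u_1\ge\cdots\ge u_m=0$.
Then the following function is attainable:
\begin{equation}
s(t)=\frac1n\max_\alpha\Big[\codim F_\alpha-\sum_it_iu_{\alpha_i}\Big].
\end{equation}
\end{theorem}
\begin{proof}
Let $N=nL$ and identify $\F^N$ with $E^L$.
Define $w^i$ by spreading, for each $a=1,\dots,m$, a total weight $2L(u_{a-1}-u_a)\log2$ uniformly over $(F^i_a)^L$.
The weight of $w^i$ outside $D=(F_\alpha)^L$ is at most $2Lu_{\alpha_i}\log2$.
Thus Eq.~(\ref{frozen}) gives $H(x(t))\ge Ns(t)\log2$.

For the upper bound, fix $t$ and regard the layers $(i,a)$ as separate observations $Y^{ia}$.
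Layer $(i,a)$ has equal couplings $x^{ia}_A$ on $(F^i_a)^L$ with sum $2\lambda_{ia}$, where $\lambda_{ia}=Lt_i(u_{a-1}-u_a)\log2$.
For a configuration $\sigma$, put
\[
R_{ia}(\sigma)=\sum_{A\in(F^i_a)^L}\sqrt{x^{ia}_A}\,Y^{ia}_A\sigma_A .
\]
Given $S$, these variables are independent across layers and Gaussian with variance $2\lambda_{ia}$.
By orthogonality of characters, the mean is $2\lambda_{ia}$ if $\sigma_A=S_A$ on all of $(F^i_a)^L$, and zero otherwise.
Let $\mathcal L$ be the list of all $\sigma$ such that $R_{ia}(\sigma)\ge2\lambda_{ia}-L^{1/4}\sqrt{2\lambda_{ia}}$ in every layer.
The list depends only on the observations and contains $S$ with probability $1-o(1)$.

For each $\sigma$, let $\alpha_i$ be the largest $a$ such that $\sigma_A=S_A$ on $(F^i_a)^L$.
At most $2^{L\codim F_\alpha}$ configurations have a given $\alpha$.
Each of them belongs to $\mathcal L$ with probability at most
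\[
\prod_i\prod_{a>\alpha_i}e^{-\frac12(\sqrt{2\lambda_{ia}}-L^{1/4})_+^2}\le2^{-L\sum_it_iu_{\alpha_i}+O(L^{3/4})}.
\]
Hence $\E|\mathcal L|\le2^{Ns(t)+o(N)}$.
Conditioning on whether $S\in\mathcal L$, and using Jensen's inequality and $s\ge0$, we find
\[
H(x(t))\le\log2+\log(1+\E|\mathcal L|)+\mathbb P(S\notin\mathcal L)N\log2\le Ns(t)\log2+o(N).\qedhere
\]
\end{proof}

The next result is a converse that applies to arbitrary models.

\begin{theorem}[converse of the Gibbs-Bogoliubov inequality]\label{converse}
Let a sequence of families attain $s$, and let $\Theta\subset(0,\infty)^k$ be finite.
Suppose that $s(t)=b(\theta)-\sum_ic_i(\theta)t_i$ in a neighborhood of each $\theta\in\Theta$.
Then there are subspaces $D(\theta)\subset\F^N$, with $D(\theta)\subset D(\theta')$ whenever $\theta\le\theta'$ coordinatewise, such that
\begin{equation}
\frac{\codim D(\theta)}{N}\to b(\theta),\qquad
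\frac1{2N\log2}\sum_{A\notin D(\theta)}w^i_A\to c_i(\theta).
\label{limits}
\end{equation}
In particular, the frozen bound is exact to order $N$ near each $\theta$.
\end{theorem}
\begin{proof}
Choose $\lambda>1$ so that every $\lambda\theta$ lies in the interior of the neighborhood of $\theta$.
Fix $\theta$, and write $x=x(\theta)$ and $q_A=q_A(x)$.
Gradients of convergent convex functions converge wherever the limit is differentiable.
Therefore
\begin{equation}
\sum_Aw^i_A\big(1-q_A(\mu x)\big)=2Nc_i\log2+o(N),\qquad\mu=1,\lambda .
\label{slope}
\end{equation}

The variance of $\langle S_A\rangle$ is $q_A(1-q_A)$.
Its derivative in $J_B$ is $\sqrt{x_B}(\langle S_AS_B\rangle-\langle S_A\rangle\langle S_B\rangle)$.
The Gaussian Poincar\'e inequality and Eq.~(\ref{deriv}), applied at $\mu x$, thus give
\begin{equation}
\mu\frac{d}{d\mu}q_A(\mu x)\ge q_A(\mu x)\big(1-q_A(\mu x)\big).
\label{poincare}
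\end{equation}
Integration from $1$ to $\lambda$ yields
\[
q_A(\lambda x)-q_A\ge\frac{(\lambda-1)q_A(1-q_A)}{1+(\lambda-1)q_A}\ge(1-\lambda^{-1})q_A(1-q_A).
\]
By Eq.~(\ref{slope}), we can therefore choose positive numbers $\epsilon=\epsilon_N\to0$ such that
\[
\sum_Aw^i_Aq_A(1-q_A)\le\epsilon^2N\quad\text{for all $i$ and all $\theta\in\Theta$}.
\]

Define $D=D(\theta)$ as the span of $\{A:q_A\ge1-\epsilon\}$.
It increases with $\theta$ by Eq.~(\ref{deriv}).
For $A\notin D$ we have $1\le(1-q_A)+\epsilon^{-1}q_A(1-q_A)$, and hence
\begin{equation}
\sum_{A\notin D}w^i_A\le2Nc_i\log2+o(N).
\label{half1}
\end{equation}

It remains to bound the codimension from below.
The space $D$ has a basis of at most $N$ elements with $q_A\ge1-\epsilon$.
For each of them, the sign of the posterior mean predicts $S_A$ with error probability $\frac12(1-\E|\langle S_A\rangle|)\le\epsilon/2$.
Fano's inequality gives $\Ent(S_D|Y_{\mu x})\le Nh(\epsilon/2)=o(N)$ for $\mu\ge1$, where $h$ is the binary entropy.
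Consequently, $\psi(\mu)=\Ent(S|Y_{\mu x},S_D)$ equals $H(\mu x)+o(N)$ at $\mu=1,\lambda$.
The function $\psi$ is convex on $[0,\infty)$, because it is the limit of $H(\mu x+K\mathbf 1_D)$ as $K\to\infty$.
Thus
\begin{equation}
(\codim D)\log2=\psi(0)\ge\frac{\lambda\psi(1)-\psi(\lambda)}{\lambda-1}=Nb\log2+o(N).
\label{half2}
\end{equation}
Since all $\theta_i$ are positive, the frozen bound at $x$ forces both (\ref{half1}) and (\ref{half2}) to be equalities up to $o(N)$.
This proves Eq.~(\ref{limits}).
\end{proof}

Finally, for nonnegative $x,w^1,w^2,w^3$, define
\[
\Delta_{ij}(x)=P(x+w^i+w^j)-P(x+w^i)-P(x+w^j)+P(x).
\]
Convexity gives $\Delta_{11}\ge0$.
There is a second lower bound on the same quantity.

\begin{theorem}[lower bound on the convexity gap]\label{gap}
Every Gaussian Ising model on the Nishimori line satisfies
\begin{equation}
\Delta_{11}(x)\ge\Delta_{23}(x)-3\Delta_{23}(x+w^1)-\Delta_{12}(x+w^3)-\Delta_{13}(x+w^2).
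\label{new}
\end{equation}
\end{theorem}
\begin{proof}
The Zhang-Yeung inequality~\cite{ZY}, rearranged by the chain rule, states that any four finite-valued random variables satisfy
\begin{align*}
I(X_2;X_3)\le{}&I(X_1;X_1')+2I(X_2;X_3|X_1)+I(X_2;X_3|X_1')\\
&+I(X_1;X_2|X_3)+I(X_1;X_3|X_2).
\end{align*}
Each conditional term is a difference of two mutual informations between disjoint groups of variables.
Passing to the limit along finer quantizations extends the inequality to random vectors for which these mutual informations are finite.

Let $X_1,X_1',X_2,X_3$ be observations of $S$ with couplings $w^1,w^1,w^2,w^3$ and independent noises.
They are independent given $S$, so the mutual informations in question are at most $N\log2$.
Apply the inequality conditionally on $Y_x$ and average.
For any three such observations with couplings $y,v,v'$, conditional independence gives
\[
I(Y_v;Y_{v'}|Y_y)=I(S;Y_v|Y_y)-I(S;Y_v|Y_y,Y_{v'})=H(y)-H(y+v)-H(y+v')+H(y+v+v').
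\]
The second differences of $H$ and $P$ agree, so Eq.~(\ref{new}) follows.
\end{proof}

\section{Examples}
We now prove the three parts of Theorem~\ref{main}.
A function that ignores some of its variables is attainable exactly when it is attainable as a function of the remaining ones.
It therefore suffices to treat $k=2$, $3$, and $4$.

\subsection{two parameters}
Let $s$ be admissible on $[0,\infty)^2$, and put
\[
f(v)=\inf_{t\ge0}\,[s(t)+t\cdot v],\qquad v\in[0,\infty)^2 .
\]
Then $f$ is nondecreasing, $0\le f\le1$, and
\begin{equation}
s(t)=\sup_{v\ge0}\,[f(v)-t\cdot v].
\label{dual}
\end{equation}
At interior points, equality follows by taking $-v$ to be a subgradient of $s$.
It extends to the boundary because $s$ is continuous and the right-hand side is nonincreasing and at most $s$.
In particular, $\sup f=s(0)=1$.

In two dimensions, $f$ is also supermodular.
To see this, take $v\le v'$ and arbitrary $t,t'\ge0$.
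It suffices to find $y,y'\ge0$ with
\[
s(y)+y\cdot(v_1,v_2')+s(y')+y'\cdot(v_1',v_2)\le s(t)+t\cdot v+s(t')+t'\cdot v' .
\]
If $t_1\le t_1'$, take $(y,y')=(t',t)$, for which the left side minus the right side is $-(t_1'-t_1)(v_1'-v_1)$.
If $t_2\le t_2'$, take $(y,y')=(t,t')$, for which the difference is $-(t_2'-t_2)(v_2'-v_2)$.
Otherwise $t\ge t'$, and we take $y=(t_1,t_2')$ and $y'=(t_1',t_2)$.
The linear terms then agree, and supermodularity of $s$ gives the claim.

Fix $0<\delta<1$ and a grid $v_0>v_1>\cdots>v_m=0$ of real numbers with $f(v_0,v_0)\ge1-\delta$.
Write $f_{ab}=f(v_a,v_b)$, with $f_{ab}=0$ if either index is $m+1$.
Since $f$ is nonnegative, nondecreasing, and supermodular,
\[
p_{ab}=f_{ab}-f_{a+1,b}-f_{a,b+1}+f_{a+1,b+1}\ge0,\qquad0\le a,b\le m .
\]
Moreover, $f_{\alpha_1\alpha_2}=\sum_{a\ge\alpha_1,\,b\ge\alpha_2}p_{ab}$.
The total mass lies in $[1-\delta,1]$, so there are integers $n_{ab}\ge0$ with sum $n\ge1$ such that $\sum_{a,b}|n_{ab}/n-p_{ab}|\le2\delta$.
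Take spaces $E_{ab}$ of dimension $n_{ab}$ and set
\[
E=\bigoplus_{a,b}E_{ab},\qquad F^1_j=\bigoplus_{a<j,\ b}E_{ab},\qquad F^2_j=\bigoplus_{a,\ b<j}E_{ab},\qquad u_a=nv_a .
\]
Theorem~\ref{construct} provides an attainable function within $2\delta$ of
\[
\max_{a,b}\,[f(v_a,v_b)-t_1v_a-t_2v_b].
\]
Let $\delta$ and the mesh tend to zero while $v_0\to\infty$.
Rounding $v$ upward in Eq.~(\ref{dual}) shows that these maxima converge to $s(t)$.
This proves Theorem~\ref{main}(a).

The resulting model is simple to describe.
Each spin carries two labels $(a,b)$.
The interactions $w^1$ form a hierarchical random energy model ordered by $a$, and $w^2$ form another one ordered by $b$.

\begin{remark}
The GB inequality involves only the family spanned by a system $w^1$ and a trial system $w^2$.
Consider any non-strict inequality between continuous functions of finitely many values of $H(t_1w^1+t_2w^2)/(N\log2)$.
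If it holds for all models, then by part (a) it holds for all admissible functions.
It is therefore already a consequence of the inequalities of Refs.~\cite{MNC,OO} and the trivial bounds.
\end{remark}

\subsection{three parameters}
The function $s^*$ is adapted from the V\'amos-type rank function that violates the Zhang-Yeung inequality.
It is continuous, nonnegative, nonincreasing, and convex, and $s^*(0)=1$.
For supermodularity, note that $4s^*(t)$ is the maximum over $y_2,y_3\in\{0,1\}$ of
\[
\Phi(t,y)=(2-y_2-y_3)(2-t_1)_++y_2y_3(1-t_1)_+-2(1-y_2)t_2-2(1-y_3)t_3 .
\]
This function has increasing differences in every pair of variables.
For $(y_2,t_1)$, this says that $-(2-t_1)_++y_3(1-t_1)_+$ is nondecreasing in $t_1$, which holds for both values of $y_3$.
The pair $(y_3,t_1)$ is symmetric, and the other pairs are immediate.
Hence $\Phi$ is supermodular, and so is its maximum over $y$~\cite{Topkis}.

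On the other hand, Theorem~\ref{gap} at $x=0$ shows that every attainable $s$ satisfies
\begin{align}
&s(2,0,0)+s(1,0,0)+2s(0,1,0)+2s(0,0,1)+5s(1,1,1)\nonumber\\
&\qquad\ge3s(0,1,1)+4s(1,1,0)+4s(1,0,1).
\end{align}
The values of $4s^*$ at these eight points are, in order, $0,2,2,2,0,1,1,1$.
For $s^*$, the left side is thus $10/4$ and the right side is $11/4$.
The coefficients add up to $22$, so $|s-s^*|\ge1/88$ at one of the points.
This proves Theorem~\ref{main}(b).

\subsection{four parameters}
We reduce a word problem to attainability in three steps.
Spaces are considered along sequences with a scale $L\to\infty$.
A space has \emph{size} $d$ if its dimension is $dL+o(L)$.
We write $U\sim U'$ if $\dim(U+U')-\dim(U\cap U')=o(L)$.
This equivalence relation respects sums and intersections.

\emph{Step 1: from four flags to an entropy function.}
Let $r:\{0,\dots,m\}^4\to\mathbb Z_{\ge0}$ be strictly decreasing in each coordinate, with $m\ge1$, and put $n=r(0)$.
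Call $r$ \emph{realizable} if there is a sequence of spaces $E$ with four flags such that $E/F_\alpha$ has size $r(\alpha)$ for all $\alpha$.
Set $\Lambda=n+5$, $u_a=\Lambda^{-2a}$ for $a<m$, $u_m=0$, and
\begin{equation}
s_r(t)=\frac1n\max_\alpha\Big[r(\alpha)-\sum_{i=1}^4t_iu_{\alpha_i}\Big].
\label{sr}
\end{equation}
We claim that $s_r$ is attainable if and only if $r$ is realizable.
If $r$ is realizable, apply Theorem~\ref{construct} with the numbers $Lu_a$ and let $L\to\infty$.

Conversely, suppose that $s_r$ is attainable, and define $\theta(\alpha)_i=\Lambda^{2\alpha_i-1}$.
At $t=\theta(\alpha)$, the bracket with index $\alpha$ in Eq.~(\ref{sr}) is at least $r(\alpha)-4/\Lambda>r(\alpha)-1\ge-1$.
A bracket with $\beta\ge\alpha$ and $\beta\ne\alpha$ is at most $r(\alpha)-1$.
A bracket with $\beta_i<\alpha_i$ for some $i$ is at most $n-\Lambda=-5$.
Hence $\alpha$ is the unique maximizer, and Theorem~\ref{converse} applies at these points with $b=r(\alpha)/n$ and $c_i=u_{\alpha_i}/n$.

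Put $L=N/n$ and $F^i_a=D(\theta(ae_i))$, where $e_i$ is the $i$th unit vector.
These subspaces increase with $a$.
Since $F_\alpha\subset D(\theta(\alpha))$, we have $\codim F_\alpha\ge r(\alpha)L-o(L)$.
Since $F_\alpha\supset F^i_{\alpha_i}$, the weight of $w^i$ outside $F_\alpha$ is at most $2Lu_{\alpha_i}\log2+o(L)$.
The frozen bound for $F_\alpha$ at $\theta(\alpha)$ then gives $\codim F_\alpha\le r(\alpha)L+o(L)$.
Finally, $F^i_0$ has size zero and may be replaced by $0$.
Thus $r$ is realizable.

\emph{Step 2: from many subspaces to four flags.}
A \emph{pair table} consists of an integer $d_*$ and a symmetric integer matrix $(d_{jl})_{1\le j,l\le m}$, $m\ge2$, such that $0\le d_{jj}\le d_{jl}\le d_*$ and $d_{jj}=d_*$ for even $j$.
Call it realizable if there are subspaces $V_j$ of a space $V$ of size $d_*$ such that $V_j+V_l$ has size $d_{jl}$ for all $j,l$.

Given a pair table, define
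\[
\mathcal J(a,b)=\{j:m-b<j\le a\},\qquad\gamma(a,b)=a+b+\sum_{j\le a\text{ or }j>m-b}d_{jj},
\]
and let $\mathcal J_\alpha=\mathcal J(\alpha_1,\alpha_2)\cup\mathcal J(\alpha_3,\alpha_4)$.
Put $d(\alpha)=0$ if $\mathcal J_\alpha$ is empty, and $d(\alpha)=d_*$ if it contains an even index.
In the remaining case, each of the two intervals has at most one element.
Then $\mathcal J_\alpha=\{j,l\}$, possibly with $j=l$, and we put $d(\alpha)=d_{jl}$.
Finally, set
\begin{equation}
\rho(\alpha)=\gamma(\alpha_1,\alpha_2)+\gamma(\alpha_3,\alpha_4)+d(\alpha),\qquad r(\alpha)=\rho(m,m,m,m)-\rho(\alpha).
\label{rho}
\end{equation}
The function $r$ is strictly decreasing in each coordinate.
We show that it is realizable exactly when the pair table is.

Suppose that $V_j\subset V$ realize the table.
For each $j$, adjoin to $V$ two independent copies $K_j,K_j'$ of $V_j$.
Let $\hat K_j\subset V_j\oplus K_j$ be the diagonal, and set
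\[
F^1_a=\sum_{j\le a}K_j,\qquad F^2_b=\sum_{j>m-b}\hat K_j .
\]
Define $F^3,F^4$ in the same way from the $K_j'$.
Then enlarge each step of each flag by a new independent summand of size one.
Since $K_j+\hat K_j=K_j\oplus V_j$, the space $F_\alpha$ meets $V$ in $\sum_{j\in\mathcal J_\alpha}V_j$, which has size $d(\alpha)$.
Its image modulo $V$ has size $\gamma(\alpha_1,\alpha_2)+\gamma(\alpha_3,\alpha_4)$.
The ambient space has size $\rho(m,m,m,m)$, so these flags realize $r$.

Conversely, suppose that four flags realize $r$, so that $F_\alpha$ has size $\rho(\alpha)$.
Put $U_j=F^1_j+F^2_{m+1-j}$ and $U=F^1_m+F^2_m$, and define $U_j',U'$ likewise from $F^3,F^4$.
Set
\[
V=U\cap U',\qquad V_j=U_j\cap U',\qquad V_j'=U\cap U_j' .
\]
When the sizes of these intersections are computed from Eq.~(\ref{rho}), all terms $\gamma$ cancel.
We find that $V$ has size $d_*$, that $V_j$ and $V_j'$ have size $d_{jj}$, and that $V_j\cap V_l'=U_j\cap U_l'$ has size $d_{jj}+d_{ll}-d_{jl}$.
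Hence $V_j+V_l'$ has size $d_{jl}$.
The case $j=l$ gives $V_j\sim V_j'$, so the $V_j$ realize the table.

\emph{Step 3: from a word to a pair table.}
Kharlampovich~\cite{Kh} constructed a finitely presented solvable group $G$ with undecidable word problem.
We encode it by a Dowling-type configuration, following the idea of K\"uhne and Yashfe~\cite{KY}.
We give a direct proof of the version over $\F$ that we need.

Given a word $\omega$, introduce new generators for the identity, for inverse letters, and for prefixes of $\omega$ and of the relators.
This computably gives a finite presentation of $G$ whose generating set $X$ contains distinct symbols $1$ and $\omega$, and whose relations all have the form $g_1g_2=g_3$.
We include the relations $1g=g$ and $g1=g$ for all $g\in X$.

Consider subspaces labeled $B_1,B_2,B_3$, $Z$, and $C^{ij}_g$, where $1\le i<j\le3$ and $g\in X$.
For certain sets $T$ of labels, we prescribe the size $\kappa(T)$ of their sum:
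\begin{align*}
&\kappa\{B_1,B_2,B_3\}=6,\qquad\kappa\{B_i,B_j,C^{ij}_g\}=4,\\
&\kappa\{C^{12}_{g_1},C^{23}_{g_2},C^{13}_{g_3}\}=4\quad\text{for each relation }g_1g_2=g_3,\\
&\kappa\{Z,C^{12}_\omega\}=2,\qquad\kappa\{Z,C^{12}_1\}=3 .
\end{align*}
Every pair inside one of the displayed triples has $\kappa=4$.
Every single label has $\kappa=2$, except that $\kappa\{Z\}=1$.
Thus $\kappa$ is defined on a family $\mathcal T$ closed under taking nonempty subsets.
We claim that subspaces with these sizes exist if and only if $\omega\ne1$ in $G$.

We use the following identity, with maps acting on the right.
If the $B_i$ are independent and each $C^{ij}_g$ is the graph of an isomorphism $M^{ij}_g:B_i\to B_j$, then
\begin{equation}
\dim(C^{12}_{g_1}+C^{23}_{g_2}+C^{13}_{g_3})=2\dim B_1+\rank(M^{12}_{g_1}M^{23}_{g_2}-M^{13}_{g_3}).
\label{graph}
\end{equation}

Suppose that $\omega\ne1$.
As $G$ is infinite and solvable, it has F{\o}lner sets $Q$ with $L=|Q|/2\to\infty$.
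For each $g\in X$, choose a permutation of $Q$ that agrees with right multiplication by $g$ outside $o(L)$ points, taking the identity for $g=1$.
Let the $B_i$ be independent copies of $\F^Q$, and let $M^{ij}_g$ be the permutation matrices.
By Eq.~(\ref{graph}), all conditions not involving $Z$ hold.
The dimension of $C^{12}_\omega\cap C^{12}_1$ is the number of cycles of the permutation for $\omega$.
This permutation has $o(L)$ fixed points, and hence at most $L+o(L)$ cycles.
We can therefore choose $Z\subset C^{12}_\omega$ of size one with $Z\cap C^{12}_1=0$.

Conversely, suppose that the subspaces exist.
Replacing them by equivalent ones, we may assume that the $B_i$ are independent and of equal dimension.
We may also assume that each $C^{ij}_g$ is the graph of an isomorphism.
To arrange this, intersect it with $B_i\oplus B_j$, discard $o(L)$ dimensions so that it meets both summands trivially, and extend the resulting partial injection.
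Identify the $B_i$ so that $M^{12}_1$ and $M^{23}_1$ are the identity.
By Eq.~(\ref{graph}), the relations $g1=g$ and $1g=g$ show that $M^{13}_g$ and $M^{23}_g$ differ from $M_g:=M^{12}_g$ by rank $o(L)$.
The matrices $M_g$ therefore satisfy every relation up to rank $o(L)$.

If $\omega=1$ in $G$, then $\omega$ is a fixed finite product of conjugates of relators and their inverses.
The function $M\mapsto\rank(M-\mathrm{id})$ is subadditive under products and invariant under conjugation and inversion.
Hence $\rank(M_\omega-\mathrm{id})=o(L)$, that is, $C^{12}_\omega\sim C^{12}_1$.
This contradicts the two conditions on pairs containing $Z$, and the claim follows.

It remains to express $\kappa$ as a pair table.
Put $d_*=\sum_\ell\kappa\{\ell\}$, where $\ell$ runs over all labels, and note that $d_*\ge12$.
Place symbols $W_T$ ($T\in\mathcal T$) and $\Gamma$ at the odd positions, and the whole space at the even positions.
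Prescribe the sizes
\[
W_T+W_{T'}:\ \sum_{\ell\in T\cup T'}\kappa\{\ell\},\qquad\quad
\Gamma:\ d_*-6,\qquad\quad
W_T+\Gamma:\ d_*-6+\kappa(T).
\]
If $\omega\ne1$, let $V$ be the external direct sum of the labeled subspaces constructed above.
Let $W_T$ be the sum of the summands in $T$, and let $\Gamma$ be the kernel of the summation map onto $B_1\oplus B_2\oplus B_3$.
These spaces realize the table.
Conversely, in any realization $W_T\sim W_{T\setminus\{\ell\}}+W_{\{\ell\}}$ for $\ell\in T$ and $|T|\ge2$.
By induction, $W_T\sim\sum_{\ell\in T}W_{\{\ell\}}$.
The images of the $W_{\{\ell\}}$ in $V/\Gamma$ then realize $\kappa$, so $\omega\ne1$.

Combining the three steps, we compute from $\omega$ a function $s_r$ of four variables that is attainable exactly when $\omega\ne1$ in $G$.
This proves Theorem~\ref{main}(c).

\begin{remark}
Convexity, supermodularity, and Eq.~(\ref{new}) are all conditions of one kind.
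They are polynomial inequalities with rational coefficients in finitely many points and the values of $s$ there, quantified over the points.
For $k\ge4$, no finite list of such conditions characterizes the attainable functions, even if one-sided derivatives are allowed.
Otherwise, Tarski's decision procedure for the real field~\cite{Tarski} would check the list on any rational piecewise affine function, contrary to part (c).
\end{remark}

\section{Discussions}
We have determined when the known inequalities describe all limiting entropies of Gaussian Ising models on the Nishimori line.
They do so exactly for families with at most two parameters.
An improvement of the GB inequality must therefore use a third direction in coupling space, restrict the model, or involve information beyond the limiting entropy per spin.
Equation~(\ref{new}) is an improvement of the first kind, and Eq.~(\ref{poincare}), which concerns a single correlation, is an example of the last.

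Two questions remain open.
We do not know whether attainability is decidable for three parameters.
Our reduction does not seem to extend to that case, since three flags are far less rigid than four~\cite{BV}.
We also do not know which functions are attained by two-body interactions alone.
Theorems~\ref{converse} and \ref{gap} apply to such models, but Theorem~\ref{construct} uses interactions of unbounded order, so two-body models may satisfy further inequalities even with two parameters.

\end{document}
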